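\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}

\title{Briefly Speaking:\\ Short Proofs for Single Crossing, Transversality, and Security Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orrillo (2026) proved that integration against a positive continuous kernel turns non-trivial weakly single-crossing functions into strictly single-crossing ones exactly when the likelihood ratios are strictly increasing. For smooth kernels, he also proved that the derivative at a crossing is always positive exactly when the score there is strictly increasing. We obtain both theorems, under their original hypotheses, from one short lemma whose proof is direct and has no cases. We then simplify the main application, the ranking of first-price revenues for two sets of securities whose payoffs cross once, under the strict monotone likelihood ratio property. As in the original, the density is smooth and the envelope characterization of equilibrium is taken as given. Measuring the difference of bidders' payoffs in units of an option replaces the Lipschitz and Gronwall estimates. The added regularity condition on the securities is then unnecessary, and the ranking is strict above the lowest type without assuming a strictly increasing score.
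\end{abstract}

\newpage

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small\itshape
Frustra fit per plura quod potest fieri per pauciora.\\[0.5ex]
\upshape It is futile to do with more what can be done with fewer.\\[0.5ex]
--- William of Ockham, \emph{Summa Logicae}, Part~I, Chapter~12
\end{minipage}
\end{flushright}
\vspace{2ex}

\section{Introduction}

Suppose that one security pays less than another when a project does badly and more when it does well, and that some type of bidder expects to pay the same under both. One would like to conclude that every higher type expects to pay strictly more under the first, which is \emph{strict single crossing}. One would also like the difference to open at a positive rate, which is \emph{transversality}. Inferences of both kinds are common in comparative statics under uncertainty \citep{Athey2002} and in auction theory \citep{MilgromWeber1982}.

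The main result of \citet{Orrillo2026a}, Theorems~1 and~2 of that paper, identifies what each inference requires of a positive continuous kernel.
\begin{itemize}
\item Strict single crossing holds for all admissible integrands exactly when the likelihood ratios are strictly increasing (Theorem~\ref{thm:A} below).
\item Under a differentiability hypothesis, transversality holds at a parameter for all admissible integrands exactly when the score at that parameter is strictly increasing (Theorem~\ref{thm:B} below).
\end{itemize}

We prove both with the same hypotheses and conclusions. The original proof of necessity is by contradiction. It distinguishes a function that falls somewhere from one that has a flat stretch, and builds a pair of separated test intervals for each case, with a continuity estimate and a provision for endpoints in the first. We use \emph{adjacent} intervals, so that nothing has to be chosen. The hypothesis then says that, wherever an interval is cut, the average over the left piece is smaller than the average over the right piece. Moving the cut to the ends gives strict monotonicity. Sufficiency is the classical identity, with the threshold placed so that integrands of one sign need no separate treatment. Each theorem follows from the resulting Lemma~\ref{lem:main} by substitution.

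The longest proof that \citet{Orrillo2026a} gives for the auctions of \citet{DKS2005}, henceforth DKS, is that of his Proposition~3. It ranks first-price revenues under the strict monotone likelihood ratio property (SMLRP), although transversality may fail. That proof inverts the expected payment as a function of the bid, checks that the payments under one design lie in the range of the other, derives a Lipschitz bound for the slopes, and concludes by a Gronwall argument. These steps call for smoothness and range conditions on one set of securities, and strictness is obtained when the score is strictly increasing at almost every type. We divide the difference of equilibrium payoffs by the value of an option and apply the quotient rule (Proposition~\ref{prop:fpa}). The four steps disappear, together with the conditions that supported them. The hypothesis on the score can be dropped as well.

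Several ingredients come from earlier work. Subtracting the value of a monotone function at the crossing point goes back at least to \citet{KarlinRubin1956}; see also \citet{Karlin1968}. It is the device used by DKS and by \citet{Orrillo2026a}. The latter also uses test functions with two steps, and observes that one construction serves for both ratios and scores. Our passage from averages to values is the textbook proof that a differentiable, strictly convex function has a strictly increasing derivative. Comparison with a barrier is standard for differential inequalities \citep{Walter1970}, and a version of it is Lemma~2 of \citet{MilgromWeber1982}. Our choice of barrier was suggested by the observation of DKS that call options are the steepest securities. In related work, \citet{Orrillo2026b} applies the two theorems to choice, screening and games, quoting them without new proofs. \citet{AHW2015} rank second-price and English auctions from single crossing of payoffs, and \citet{EdlinShannon1998} separate strict single crossing from the strict Spence--Mirrlees condition.

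Our scope is limited to the two characterizations and the first-price ranking. Like \citet{Orrillo2026a}, we do not reprove the existence of the DKS equilibrium or its envelope condition. We do not revisit that paper's examples, its index formulation, or its second-price and common-value results.

\section{Definitions}

The setting is that of \citet{Orrillo2026a}. States lie in a non-degenerate interval $A$ and parameters in a non-degenerate interval $B$. The kernel $g$ is a positive continuous function on $A\times B$.

\begin{definition}
A function $f$ has the \emph{weak single crossing} property (WSC) if there are no points $x<x'$ with $f(x)>0>f(x')$. It has the \emph{strict single crossing} property (SSC) if there are no points $x<x'$ with $f(x)\ge0\ge f(x')$.
\end{definition}

The admissible integrands form the class $\W$. A function $f:A\to\R$ belongs to $\W$ if it is measurable and bounded, has compact support in $A$, satisfies WSC, and does not vanish almost everywhere. Its transform is $h(y)=\int_Af(x)g(x,y)\,dx$.

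\begin{definition}
The \emph{likelihood ratios} of $g$ are the functions $g(\cdot,y_2)/g(\cdot,y_1)$ with $y_1<y_2$. Its \emph{score}, where the derivative exists, is $q=\partial_y\log g$.
\end{definition}

\section{Preservation of strict single crossing}

\begin{lemma}\label{lem:main}
Let $r$ and $w$ be continuous on $A$, with $w>0$. These statements are equivalent:
\begin{enumerate}
\item[(a)] $r$ is strictly increasing;
\item[(b)] for each $f\in\W$ there is $c\in A$ with $\int frw>r(c)\int fw$;
\item[(c)] $\int frw>0$ for each $f\in\W$ with $\int fw=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Let $c=\inf\big(\{f>0\}\cup\{\max\operatorname{supp}f\}\big)$, a point of $\operatorname{supp}f\subseteq A$. Then $f\le0$ to the left of $c$ and, by WSC, $f\ge0$ to the right. Since $f$ does not vanish almost everywhere,
\begin{equation}\label{eq:id}
\int frw-r(c)\int fw=\int|f|\,|r-r(c)|\,w>0 .
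\end{equation}

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Write $M(a,b)=\int_a^brw\big/\int_a^bw$. For $a<t<b$ in $A$, apply (c) to the function $\mathbf 1_{(t,b]}\big/\!\int_t^bw-\mathbf 1_{[a,t]}\big/\!\int_a^tw$ to get $M(a,t)<M(t,b)$. Letting $t\downarrow a$ and $t\uparrow b$ shows that $r(a)\le M(a,b)\le r(b)$ for all $a<b$. Applied to $[a,t]$ and to $[t,b]$, these bounds give
\[
r(a)\le M(a,t)<M(t,b)\le r(b).\qedhere
\]
\end{proof}

\begin{theorem}[{\citealp[Theorem~1]{Orrillo2026a}}]\label{thm:A}
The transform $h$ satisfies SSC for every $f\in\W$ if and only if every likelihood ratio of $g$ is strictly increasing on $A$.
\end{theorem}

\begin{proof}
Given $y_1<y_2$, take $w=g(\cdot,y_1)$ and $r=g(\cdot,y_2)/g(\cdot,y_1)>0$ in Lemma~\ref{lem:main}, so that $\int fw=h(y_1)$ and $\int frw=h(y_2)$. If $r$ is strictly increasing, (b) gives $h(y_2)>r(c)h(y_1)$, so $h(y_1)\ge0$ forces $h(y_2)>0$. Conversely, SSC for every $f\in\W$ gives (c).
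\end{proof}

\section{Transversality}

\begin{theorem}[{\citealp[Theorem~2]{Orrillo2026a}}]\label{thm:B}
Let $g$ be continuously differentiable in the parameter. Let $y\in B$ be a point at which $q(\cdot,y)$ is continuous and $h$ may be differentiated under the integral sign for all $f\in\W$. Then $h'(y)>0$ for every $f\in\W$ with $h(y)=0$ if and only if $q(\cdot,y)$ is strictly increasing on $A$.
\end{theorem}

\begin{proof}
With $w=g(\cdot,y)$ and $r=q(\cdot,y)$ we have $\int fw=h(y)$ and $\int frw=h'(y)$. The claim is the equivalence of (c) and (a) in Lemma~\ref{lem:main}.
\end{proof}

This completes the proof of the two characterizations.

\begin{remark}[The gap]
A function with SSC is negative before a zero and positive after it, so its derivative there, if it exists, is non-negative. Under strictly increasing likelihood ratios, transversality can therefore fail only through $h'(y)=0$. This happens at $y=0$ for the kernel $e^{xy^3}$ of \citet[Example~1]{Orrillo2026a}, whose score vanishes there.
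\end{remark}

\section{Security-bid auctions}

\subsection{The model of DKS}

Each of $n$ bidders draws a type independently from a distribution $F$ with positive density on $[v_L,v_H]$. Put $G=F^{n-1}$. A winner of type $v$ invests $X$ and earns a cash flow $Z\ge0$ with mean $X+v$. Its density $k(z|v)$ is positive for $z>0$ and twice differentiable. The SMLRP says that the likelihood ratios of $k$ are strictly increasing in $z$. From now on $q(z,v)=\partial_v\log k(z|v)$.

Bids are \emph{feasible securities}: functions with $0\le S(z)\le z$ for which both $S(z)$ and $z-S(z)$ are non-decreasing. Examples are $0$, $z$ and the call options $(z-s)^+$, $s>0$. We call a finite linear combination of feasible securities a \emph{portfolio}. As in \citet{Orrillo2026a}, expectations of differences of feasible securities, and hence of portfolios, may be differentiated under the integral sign. For a portfolio $f$, we write the expectation and its derivative in $v$, with $f$ held fixed, as
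\[
E_vf=\int_0^\infty f(z)k(z|v)\,dz,\qquad E'_vf=\int_0^\infty f(z)q(z,v)k(z|v)\,dz .
\]

The seller runs a first-price auction in which bids are confined to an \emph{ordered set}, a one-parameter family of feasible securities ranked by expected payment. We compare two such sets, $\mathcal S_1$ and $\mathcal S_2$. Let $S^j_v\in\mathcal S_j$ be the bid of type $v$ in a symmetric increasing equilibrium, and let $U^j(v)$ be that type's payoff. All we use about equilibrium is that $U^j$ is differentiable, with
\begin{equation}\label{eq:env}
U^j(v)=G(v)\big(v-E_vS^j_v\big),\qquad U^{j\prime}(v)=G(v)\big(1-E'_vS^j_v\big),\qquad U^j(v_L)=0 .
\end{equation}
DKS establish this under their Assumption~C (their Lemma~3 and equation~(3)), and \citet{Orrillo2026a} starts from the same facts.

\subsection{What the SMLRP says about slopes}

\begin{lemma}\label{lem:score}
Under the SMLRP, $q(\cdot,v)$ is non-decreasing on $(0,\infty)$ for every $v$, and strictly increasing for a dense set of $v$.
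\end{lemma}

\begin{proof}
For $0<a<b$, the continuous function $q(b,\cdot)-q(a,\cdot)$ is the derivative of the strictly increasing function $\log[k(b|\cdot)/k(a|\cdot)]$. So it is non-negative everywhere, and positive on a dense open subset of $[v_L,v_H]$. By Baire's theorem, the intersection of these subsets over rational $a<b$ is dense. For $v$ in the intersection, $q(\cdot,v)$ is non-decreasing and is constant on no interval.
\end{proof}

\begin{lemma}\label{lem:slope}
Assume the SMLRP, and let $f$ be a portfolio with WSC and $E_vf=0$. Then $E'_vf\ge0$. The inequality is strict if $f\not\equiv0$ and $q(\cdot,v)$ is strictly increasing.
\end{lemma}

\begin{proof}
We may assume $f\not\equiv0$. Being continuous with mean zero, $f$ takes both signs on $(0,\infty)$, so $c=\inf\{f>0\}$ lies in $(0,\infty)$. Since $q(\cdot,v)$ is non-decreasing, we have, as in \eqref{eq:id},
\[
E'_vf=\int_0^\infty|f(z)|\,|q(z,v)-q(c,v)|\,k(z|v)\,dz .\qedhere
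\]
\end{proof}

\subsection{The revenue ranking}

We shall use the following form of the mean value theorem, for a differentiable function $\rho$ and levels $\alpha<\beta$:
\begin{equation}\label{eq:band}
\text{if $\rho'\ge0$ wherever $\alpha<\rho<\beta$, then $\rho$ cannot fall from $\beta$ to $\alpha$.}
\end{equation}
Indeed, during such a fall, $\rho'$ would be negative somewhere between the last visit to $\beta$ and the next visit to $\alpha$.

\begin{proposition}[First-price auctions]\label{prop:fpa}
In the model above, assume the SMLRP and \eqref{eq:env}. Suppose that $S_1-S_2$ satisfies WSC and is not identically zero whenever $S_1\in\mathcal S_1$ and $S_2\in\mathcal S_2$. Then $U^1(v)<U^2(v)$ for every $v>v_L$. Equivalently, every winner of type $v>v_L$ pays strictly more in expectation under $\mathcal S_1$.
\end{proposition}

\begin{proof}
Let $\Delta=U^2-U^1$ and $f_v=G(v)(S^1_v-S^2_v)$. By \eqref{eq:env},
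\[
\Delta(v)=E_vf_v,\qquad\Delta'(v)=E'_vf_v,\qquad\Delta(v_L)=0 .
\]
The portfolio $f_v$ satisfies WSC and vanishes at $0$. It is $1$-Lipschitz, because $0\le G\le1$ and the difference quotients of a feasible security lie in $[0,1]$.

\emph{Step 1: a change of units.} Given a non-zero portfolio $T\ge0$, put
\[
\rho(v)=\Delta(v)/E_vT,\qquad\psi_v=f_v-\rho(v)\,T .
\]
Then $E_v\psi_v=0$, and the quotient rule gives $\rho'(v)=E'_v\psi_v/E_vT$. By Lemma~\ref{lem:slope}, $\rho'(v)\ge0$ whenever $\psi_v$ satisfies WSC.

\emph{Step 2: $\Delta\ge0$.} Take for $T$ the call option $(z-s)^+$, $s>0$. If $\rho(v)\le-1$, then $\psi_v$ equals $f_v$ on $[0,s]$ and is non-decreasing on $[s,\infty)$, so it satisfies WSC. Thus $\rho'\ge0$ wherever $\rho\le-1$. Since $\rho(v_L)=0$, \eqref{eq:band} gives $\rho\ge-1$ throughout, that is,
\[
\Delta(v)\ge-E_v(Z-s)^+ .
\]
The right side tends to $0$ as $s\to\infty$, because $Z$ has finite mean.

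\emph{Step 3: $\Delta>0$ above $v_L$.} Let $v_0\in(v_L,v_H)$ be a type at which the score is strictly increasing. By Lemma~\ref{lem:score}, such types lie arbitrarily close to $v_L$, so it suffices to show that $\Delta>0$ on $[v_0,v_H]$. If $\Delta(v_0)=0$, then Lemma~\ref{lem:slope} gives $\Delta'(v_0)>0$, which is impossible at an interior minimum. Hence $s=\Delta(v_0)$ is positive. Now take for $T$ the butterfly spread
\[
T(z)=\big(s-|z-s|\big)^+=z-2(z-s)^++(z-2s)^+ .
\]
Since $E_{v_0}T<s$, we have $\rho(v_0)>1$. If $\rho(v)\ge1$, then $\psi_v$ is non-positive on $[0,s]$, non-decreasing on $[s,2s]$ and equal to $f_v$ on $[2s,\infty)$, so it satisfies WSC. Thus $\rho'\ge0$ wherever $\rho\ge1$, and \eqref{eq:band} gives $\rho>1$ on $[v_0,v_H]$. In particular $\Delta>0$ there.
\end{proof}

\begin{remark}[Relation to the original statement]
Proposition~3 of \citet{Orrillo2026a} makes two further assumptions. The expected payment of the securities in $\mathcal S_2$ is twice continuously differentiable in the bid and the type, and at each type $v$ its range covers $[v_L,v]$. Part~(a) of that proposition, $U^1\le U^2$, is Steps~1 and~2 above. Part~(b), the strict ranking when the score is strictly increasing at almost every type, is Step~3. Under that hypothesis the types $v_0$ are available at once. Baire's theorem is therefore not needed for the original statement, and serves only to remove the hypothesis.
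\end{remark}

\section{Concluding remarks}

The two characterizations express one property of a continuous function: it is strictly increasing exactly when its weighted averages over adjacent intervals are strictly ordered. Applied to a likelihood ratio this gives the condition for strict single crossing, and applied to the score it gives the condition for transversality.

In the auction, slopes can be compared only when expected payments are equal. Restoring equality by moving along one of the ordered sets leads to assumptions on that set. Restoring it by adding options uses only the bound on slopes that feasibility already imposes. Given the equilibrium conditions \eqref{eq:env}, the strict first-price ranking of DKS therefore holds under the SMLRP for sets of distinct securities whose payoffs cross at most once, from below, even though the strict ranking of slopes may fail at some types.

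\end{document}
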